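# Reading Kernel Smoothness from One Realization of a Vector Gaussian Process: A Threshold at $L^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Porcu, Peron, Massa and Emery study continuous matrix-valued covariance kernels on $\mathbb S^d\times\mathbb R^k$ that are isotropic on the sphere and stationary in $\mathbb R^k$. They measure smoothness by $\zeta$ spherical and $m$ Euclidean derivatives in a Gaussian-weighted $L^2$ space, and leave open what this says about the process.

We show that a kernel belongs to their space exactly when an explicit norm of the sample path is almost surely finite. We then determine how far such a correspondence extends when $L^2$ is replaced by $L^q$. For $2\le q<\infty$, one realization decides membership. For $1\le q<2$ and $m>0$, no measurable property of the path does so.

When $1\le q<2$, $\zeta\ge d/q$ and $m\ge k/q$, the unavoidable loss is
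$$\Big(1-\frac q2\Big)\Big(\frac dq-d+\frac12\Big)_+\ \text{ spherical derivatives and }\ \frac{k(2-q)^2}{4q}\ \text{ Euclidean derivatives}.$$
Any strictly larger pair of losses is attained by an explicit test. The boundary cases are not settled.

## 1 Introduction

### 1.1 Context

The smoothness of a Gaussian process is usually specified through its kernel. For a $p$-variate process on $\mathbb S^d\times\mathbb R^k$, Porcu et al. (2024) introduce Sobolev spaces $W^{\zeta,m}_{d,k}$ of kernels and characterize them by Gegenbauer–Hermite coefficients. Their work extends the scalar results of Lang and Schwab (2015) and Clarke De la Cerda et al. (2018). They point out that no correspondence between the smoothness of a matrix-valued kernel and that of the vector field is available.

We take the broadest reading of such a correspondence. Is there any set of paths that has probability one when the kernel is smooth, and probability zero when it is not?

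### 1.2 Why One Realization? Why Other Exponents?

Much of the literature fixes a space of paths and asks which kernels produce paths in it. See Da Costa et al. (2023) for Hölder spaces, Henderson (2022) for Sobolev spaces, Steinwart (2024) for reproducing kernel Hilbert spaces, and the preprint arXiv:2612.27402 for mixed smoothness on products of spheres. Here the space of kernels is fixed, and every property of paths is allowed. Spatial data often consist of one realization, so a negative answer means that the smoothness assumption cannot be checked even from complete, noiseless observation.

Varying the exponent shows how robust the Hilbertian theory is. The theory of Porcu et al. (2024) turns out to sit exactly on the boundary of what one realization can decide.

### 1.3 Challenges and Contribution

No regularity of the spectrum is assumed, and the process need not be ergodic. The contributions are the following.

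**a)** Theorem 3.2 translates $\boldsymbol K\in W^{\zeta,m}_{d,k}$ into a condition on paths, and extends the correspondence to $2\le q<\infty$.

**b)** Theorem 3.3 bounds from below the number of derivatives lost when $q<2$. For $p\ge2$, the bound holds even when the marginal covariances are known.

**c)** Theorem 3.4 gives a test that matches this bound when $\zeta\ge d/q$ and $m\ge k/q$, boundary cases aside.

Several ingredients come from elsewhere. The path norm in a) is of modulation space type (Gröchenig, 2001), and Bényi and Oh (2011) studied Brownian paths in such spaces. Proposition 3.1 is a form of Wiener's theorem on nonnegative Fourier coefficients (see Mhaskar and Tikhonov, 2012).

Moment-matching priors go back to Lepski et al. (1999). The trade-off between sparse and dense perturbations is familiar from tolerant testing, in discrete and white noise models (Canonne et al., 2022; Kania et al., 2025). There the noise level is given. Here it is generated by the unknown kernel, and we must find how much noise a smooth kernel can create. To our knowledge, neither the threshold nor the two loss exponents has appeared before.

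### 1.4 Outline and Notation

Section 2 gives the background, Section 3 states the results, and Section 4 builds the example. Section 5 concludes, and the proofs are in Appendix A.

Throughout, $d,k,p\ge1$ are integers, $\zeta,m\ge0$ are real, $1\le q<\infty$ and $1/q+1/q'=1$. We write $\langle\xi\rangle=(1+\|\xi\|^2)^{1/2}$. Matrices carry the Hilbert norm
$$|\boldsymbol A|^2=\operatorname{tr}(\boldsymbol A\boldsymbol A^*)+|\operatorname{tr}\boldsymbol A|^2,$$
which is equivalent to the Frobenius norm $\|\cdot\|_F$. Constants in $\lesssim$ and $\asymp$ never depend on a frequency or a scale.

## 2 Vector Gaussian Processes and Their Spectrograms

Let $\sigma$ be the uniform probability measure on $\mathbb S^d$, and let $\lambda(ds)\propto(1-s^2)^{d/2-1}ds$ be its image on $[-1,1]$. The real orthonormal harmonics of degree $n$ are $Y_{n,\ell}$, $1\le\ell\le D_n$. Here $D_n\asymp(n+1)^{d-1}$, $D_0=1$, and $D_n\ge2$ for $n\ge1$.

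Let $\mathcal G_n$ be the Gegenbauer polynomials normalized by $\mathcal G_n(1)=1$. Then $P_n=\sqrt{D_n}\,\mathcal G_n$ are orthonormal in $L^2(\lambda)$, and (Szegő, 1975, Theorem 7.32.2)
$$|P_n|\le\sqrt{D_n},\qquad |P_n|\lesssim\varrho,\qquad \varrho(s):=(1-s^2)^{-(d-1)/4}\in L^2(\lambda).\tag{1}$$

A *covariance kernel* means a continuous, real, $p\times p$ covariance that is isotropic on $\mathbb S^d$ and stationary in $\mathbb R^k$. It has the form (Porcu et al., 2024, Section 2)
$$\boldsymbol K(s,h)=\sum_nD_n\mathcal G_n(s)\boldsymbol C_n(h),\qquad \boldsymbol C_n(h)=\int e^{\mathrm ih\cdot\omega}\boldsymbol F_n(d\omega),$$
with positive semidefinite measures $\boldsymbol F_n$. A measurable version of the centered Gaussian process $\boldsymbol Z$ has paths in
$$\mathbb H=L^2\big(\sigma\otimes\langle t\rangle^{-k-1}dt;\ \mathbb R^p\big).$$
Its law on $\mathbb H$ is denoted by $\mathbb P_{\boldsymbol K}$. The processes $\boldsymbol Z_{n,\ell}(t)=\int\boldsymbol Z(x,t)Y_{n,\ell}(x)\,\sigma(dx)$ are independent, with covariances $\boldsymbol C_n$.

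Put $w_q(h)=e^{-\|h\|^2/(2q)}$, and let $g(t)\propto e^{-\|t\|^2/q}$ have unit $L^2$ norm. The spectrogram $\boldsymbol I$ of a path is defined by
$$\boldsymbol V_{n,\ell}(\xi)=(2\pi)^{-k/2}\int\boldsymbol Z_{n,\ell}(t)g(t)e^{-\mathrm i\xi\cdot t}dt,\qquad \boldsymbol I_n=\frac1{D_n}\sum_\ell\boldsymbol V_{n,\ell}\boldsymbol V_{n,\ell}^*.$$
Its mean is $\boldsymbol f_n=\boldsymbol F_n*\varphi$, where $\varphi(\xi)\propto e^{-q\|\xi\|^2/2}$ is a probability density. More generally, completing the square gives
$$\mathbb E\,\boldsymbol V_{n,\ell}(\xi)\boldsymbol V_{n,\ell}(\xi')^*=e^{-q\|\xi-\xi'\|^2/8}\boldsymbol f_n\Big(\frac{\xi+\xi'}2\Big),\qquad \boldsymbol V_{n,\ell}(-\xi)=\overline{\boldsymbol V_{n,\ell}(\xi)}.\tag{2}$$
We write $f_n=\operatorname{tr}\boldsymbol f_n$, which is even and comparable to $|\boldsymbol f_n|$.

For a matrix-valued function $\boldsymbol v$ on $\mathbb Z_+\times\mathbb R^k$, set
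$$\mathcal S\boldsymbol v(s,h)=\sum_nD_n\mathcal G_n(s)\int\boldsymbol v_n(\xi)e^{\mathrm i\xi\cdot h}d\xi,$$
$$[\boldsymbol v]_{r;\alpha,\beta}=\big\|(n+1)^\alpha\langle\xi\rangle^\beta\operatorname{tr}\boldsymbol v_n(\xi)\big\|_{L^r(\mathbb Z_+\times\mathbb R^k)}.$$
Then $\mathcal S\boldsymbol f=w_q\boldsymbol K$, and $\mathcal S\boldsymbol I$ is its empirical counterpart.

## 3 Deciding the Regularity of Matrix-Valued Kernels

> **From Paths to Kernels**
>
> 1. Embed $W^{\zeta,m}_{d,k}$ in a scale indexed by $q$.
> 2. For $q\ge2$, read membership from the spectrogram.
> 3. For $q<2$, hide a rough perturbation in the fluctuations of the spectrogram.
> 4. Show that nothing rougher can be hidden.

### 3.1 The Sobolev Scale

For real orders, let $J^{\zeta,m}=(1-\Delta_{\mathbb S^d})^{\zeta/2}(1-\Delta_h)^{m/2}$, where functions of $s$ are viewed as zonal functions. A bounded function $\boldsymbol K$ belongs to $W_q^{\zeta,m}$ if
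$$J^{\zeta,m}(w_q\boldsymbol K)\in L^q(\lambda\otimes dh).$$
At order zero this is the $L^q$ norm for $\lambda\otimes\nu$, where $\nu$ is the standard Gaussian measure.

**Proposition 3.1.** *For integers $\zeta,m\ge0$, the spaces $W_2^{\zeta,m}$ and $W^{\zeta,m}_{d,k}$ contain the same covariance kernels.*

A *test* for a pair of spaces $(W,W')$ is a Borel set $\mathcal B\subset\mathbb H$ such that, for all covariance kernels,
$$\boldsymbol K\in W\ \Rightarrow\ \mathbb P_{\boldsymbol K}(\mathcal B)=1,\qquad \boldsymbol K\notin W'\ \Rightarrow\ \mathbb P_{\boldsymbol K}(\mathcal B)=0.$$
We call $W$ *decidable* if $(W,W)$ has a test.

### 3.2 Exponents $q\ge2$

**Theorem 3.2.** *For $2\le q<\infty$, the space $W_q^{\zeta,m}$ is decidable. For $q=2$, a test is*
$$\sum_n(n+1)^{2\zeta-d+1}\int\langle\xi\rangle^{2m}\Big(\sum_\ell\|\boldsymbol V_{n,\ell}(\xi)\|^2\Big)^2d\xi<\infty.\tag{3}$$
*For $q>2$, a test is (3) together with $J^{\zeta,m}\mathcal S\boldsymbol I\in L^q$.*

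**Remark 3.1.** Condition (3) can be checked one component at a time. It cannot be replaced by a Sobolev condition on the path. To see this, fix $\alpha>0$ and put spectral mass $N^{-2\alpha}$ in each dyadic shell $\|\omega\|\asymp N$ of $\mathbb Z^k$. Whether the mass sits at two points or is spread evenly, the paths are locally in $H^\beta$ exactly for $\beta<\alpha$. By Lemma A.1, the first kernel is in $W_2^{\zeta,m}$ exactly for $m<2\alpha$, and the second exactly for $m<2\alpha+k/2$.

### 3.3 Exponents $q<2$

For $1\le q<2$, define
$$\vartheta=1-\frac q2,\qquad a=\Big(\frac12-\frac d{q'}\Big)_+,\qquad b=k\Big(\frac1q-\frac12\Big),$$
$$\delta_{\mathbb S}=\vartheta a,\qquad \delta_{\mathbb R}=\vartheta b=\frac{\vartheta^2k}{q}.$$
The main result is the following lower bound.

**Theorem 3.3.** *Let $1\le q<2$, $\zeta'\le\zeta$ and $m'\le m$. Suppose that either*

*(i) $m'>m-\vartheta^2\min(m,k/q)$, or*

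*(ii) $\zeta\ge d/q$ and $\zeta'>\zeta-\delta_{\mathbb S}$.*

*For every $\gamma>0$ there are random covariance kernels $\boldsymbol K$ and $\boldsymbol K'$ such that, almost surely, $\boldsymbol K\in W_q^{\zeta,m}$ and $\boldsymbol K'\notin W_q^{\zeta',m'}$, while*
$$\big|\mathbb E\,\mathbb P_{\boldsymbol K}(\mathcal B)-\mathbb E\,\mathbb P_{\boldsymbol K'}(\mathcal B)\big|\le\gamma\quad\text{for every Borel set }\mathcal B\subset\mathbb H.$$
*In particular, $(W_q^{\zeta,m},W_q^{\zeta',m'})$ has no test. If $p\ge2$, the two kernels can be given the same deterministic diagonal.*

**Theorem 3.4.** *Let $1\le q<2$, $\zeta'<\zeta-\delta_{\mathbb S}$ and $m'<m-\delta_{\mathbb R}$. Then $(W_q^{\zeta,m},W_q^{\zeta',m'})$ has a test.*

The three theorems combine as follows.

**Corollary 3.5.** *If $m>0$, then $W_q^{\zeta,m}$ is decidable if and only if $q\ge2$.*

*If $q<2$, $\zeta\ge d/q$ and $m\ge k/q$, the set of nonnegative losses $(\zeta-\zeta',m-m')$ that admit a test has closure $[\delta_{\mathbb S},\infty)\times[\delta_{\mathbb R},\infty)$.*

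Under the latter assumptions, on $\mathbb S^2\times\mathbb R$ with $q=1$, a quarter of a derivative is lost in each variable. In general, $\delta_{\mathbb S}$ vanishes exactly when $q\ge2d/(2d-1)$.

## 4 Example

We construct the kernels of Theorem 3.3. Fix a small $\epsilon>0$ and a large power of two $N_0$. Let $N$ run through $N_0,N_0^2,\dots$. At each scale we choose $L$ orthonormal functions $Q_j$, multiplicities $d_j$, a kernel $B_N^0$ and a number $A$.

*Case (i).* Let $L_0=\lfloor N^{\min(1,mq/k)}\rfloor$ and $L=L_0^k$. For $j\in\{0,\dots,L_0-1\}^k$, put
$$Q_j(h)=\sqrt2\cos(Nh_1+j\cdot h),\qquad d_j=2,\qquad B_N^0=\sum_j\sqrt{d_j}\,Q_j,\qquad A=L^{1/q-1/2}.$$
Norms are taken on the torus with its uniform probability measure.

*Case (ii).* Let $L_0=L=N$. Fix $0\le\psi_0\in C_c^\infty(1/2,4)$ equal to one on $[1,2]$. For $0\le j<N$, put
$$Q_j=P_{N+j},\qquad d_j=D_{N+j},\qquad B_N^0=\sum_n\psi_0(n/N)D_n\mathcal G_n,\qquad A=N^a.$$
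Norms are taken for $\lambda$. The hypotheses force $a>0$.

Let $(\mu,\mu',\delta)$ stand for $(m,m',\vartheta^2\min(m,k/q))$ in case (i), and for $(\zeta,\zeta',\delta_{\mathbb S})$ in case (ii). Put $u=A^{-q}$. In both cases,
$$A^\vartheta\asymp N^\delta,\qquad 1/L\le u\le1/2.$$

The Hartley matrix
$$O_{ji}=L^{-1/2}(\cos+\sin)(2\pi\,i\cdot j/L_0)$$
is orthogonal. Given independent variables $\eta_i$ with a common law, define
$$\theta_j=\frac{L^{-\epsilon}}{\sqrt{d_j}}\sum_iO_{ji}\eta_i,\qquad B_N^1=\sum_j\sqrt{d_j}\,\tanh(\theta_j)\,Q_j.$$
Lemma A.5 supplies two laws for $\eta_i$. Under the sparse law $\pi_0$, it is nonzero only with probability $u$. Under the dense law $\pi_1$, it typically has size $\sqrt u$. Their first $\lceil2/\epsilon\rceil$ moments agree.

With independent draws at different scales, set
$$K_0=\sum_Nc_NB_N^0,\qquad K_1=\sum_Nc_NB_N^1,\qquad c_N=N^{-\mu-\epsilon}AL^{-1/2}.\tag{4}$$
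We have $c_N\|B_N^0\|_\infty\lesssim N^{-\epsilon}$. In case (i) this uses $L\le N^{mq}$, and in case (ii) it uses $\zeta\ge d/q$. Since $|\tanh|\le1$, both $K_0\pm K_1$ are continuous scalar covariance kernels. The example is
$$K_0+K_1\quad(p=1),\qquad \begin{pmatrix}K_0&K_1\\K_1&K_0\end{pmatrix}\quad(p=2),\tag{5}$$
padded with zeros if $p>2$. The law $\pi_0$ gives $\boldsymbol K$, and $\pi_1$ gives $\boldsymbol K'$.

The block $B_N^0$ is a spike, so it costs little in $L^q$ while producing large fluctuations in the spectrogram. A sparse and a dense perturbation of equal energy look alike under these fluctuations. For $q<2$, their $L^q$ norms differ by a power of $N$.

## 5 Conclusions

The kernel smoothness of Porcu et al. (2024) is a property of the sample paths, for any number of components. For $m>0$, their exponent is the smallest one for which this holds. Below it, a cross-covariance can lose a definite number of derivatives without any test detecting the loss.

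We have not treated the boundary of the quadrant in Corollary 3.5. Nor do we claim that the loss is sharp when $\zeta<d/q$ or $m<k/q$, where finiteness of the variance limits the size of the spikes.

## A Appendix

### A.1 Technical Lemmas

Fix $0\le\psi\in C_c^\infty(1/2,2)$ with $\sum_N\psi(x/N)=1$ for $x\ge1$, where $N$ runs through $1,2,4,\dots$. For dyadic $N,M$, put
$$\phi_n(\xi)=\psi\Big(\frac{n+1}N\Big)\psi\Big(\frac{\langle\xi\rangle}M\Big),\qquad \boldsymbol G_{N,M}=\mathcal S(\phi\boldsymbol f).$$
Smooth dyadic multipliers have uniformly integrable kernels on $\mathbb R^k$ and on $\mathbb S^d$ (Dai and Xu, 2013, Section 2.6). Therefore
$$\sum_{N,M}N^\zeta M^m\|\boldsymbol G_{N,M}\|_q<\infty\ \Rightarrow\ \boldsymbol K\in W_q^{\zeta,m}\ \Rightarrow\ \sup_{N,M}N^\zeta M^m\|\boldsymbol G_{N,M}\|_q<\infty.\tag{6}$$
This holds for all real orders. It also holds for any bounded $\boldsymbol K$, with $\boldsymbol G_{N,M}$ the corresponding dyadic pieces of $w_q\boldsymbol K$.

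**Lemma A.1.** *Let $1\le r\le\infty$ and $\alpha,\beta\in\mathbb R$. Put $F_{n,j}=\operatorname{tr}\boldsymbol F_n(j+[0,1)^k)$ for $j\in\mathbb Z^k$. Then*
$$[\boldsymbol f]_{r;\alpha,\beta}\asymp\big\|(n+1)^\alpha\langle j\rangle^\beta F_{n,j}\big\|_{\ell^r}.$$
*In particular, finiteness does not depend on the parameter $q$ of the window, and it persists when $r$ increases.*

*Proof.* On the cube $j+[0,1)^k$,
$$F_{n,j}\lesssim f_n\lesssim\sum_ie^{-c\|i-j\|^2}F_{n,i}.$$
Apply Young's inequality and Peetre's inequality $\langle j\rangle^\beta\lesssim\langle i\rangle^\beta\langle i-j\rangle^{|\beta|}$. $\square$

**Lemma A.2.** *Let $r\in\{2,4\}$. The event $[\boldsymbol I]_{r;\alpha,\beta}<\infty$ has probability one if $[\boldsymbol f]_{r;\alpha,\beta}<\infty$, and probability zero otherwise.*

*Proof.* Jensen's inequality and Gaussian moments give $\mathbb E(\operatorname{tr}\boldsymbol I_n)^r\asymp f_n^r$. Hence $\mathbb E[\boldsymbol I]^r\asymp[\boldsymbol f]^r$, which proves the first assertion.

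The functional $[\boldsymbol I]^{1/2}$ is a weighted $L^{2r}(\ell^2)$ norm of $\boldsymbol V$, so it is a lower semicontinuous extended seminorm on $\mathbb H$. By the Gaussian zero–one law and Fernique's theorem (Bogachev, 1998, Sections 2.5 and 2.8), such a seminorm is either almost surely infinite or has all moments finite. $\square$

Write $\boldsymbol X_{n,\ell}=\boldsymbol V_{n,\ell}\boldsymbol V_{n,\ell}^*-\boldsymbol f_n$ and
$$\kappa_n(\xi,\xi')=\sum_\pm e^{-q\|\xi\mp\xi'\|^2/8}f_n\Big(\frac{\xi\pm\xi'}2\Big).$$
By (2) and the Cauchy–Schwarz inequality, $\kappa_n^2\le4f_n(\xi)f_n(\xi')$.

**Lemma A.3.**

*(a) Covariances between entries of $\boldsymbol X_{n,\ell}(\xi)$ and of $\boldsymbol X_{n,\ell}(\xi')$ are $O(\kappa_n^2)$.*

*(b) The process $\mathcal Y=|\boldsymbol X_{0,1}|^2-\|\boldsymbol V_{0,1}\|^4$ has mean $e^{-q\|\xi\|^2}\|\boldsymbol f_0(0)\|_F^2$ and covariance $O\big(\kappa_0^2f_0(\xi)f_0(\xi')\big)$.*

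*(c) With $\varpi=(n+1)^{2\alpha}\langle\xi\rangle^\beta\langle\xi'\rangle^\beta$,*
$$\sum_n\iint\varpi\kappa_n^2\lesssim[\boldsymbol f]_{2;\alpha,\beta}^2,\qquad \sum_n\iint\varpi^2\kappa_n^2f_n(\xi)f_n(\xi')\lesssim[\boldsymbol f]_{4;\alpha,\beta}^4.$$

*Proof.* Expand the covariances by Wick's formula. Every surviving pairing has a positive even number of links between $\xi$ and $\xi'$, and by (2) each link is at most $\kappa_n$ in modulus. The remaining factors are bounded by multiples of $f_n(\xi)$ or $f_n(\xi')$. This gives both covariance bounds.

For the mean, drop the indices. We have $|\boldsymbol V\boldsymbol V^*|^2=2\|\boldsymbol V\|^4$ and
$$\mathbb E\|\boldsymbol V\|^4=|\boldsymbol f|^2+\|\mathbb E\boldsymbol V\boldsymbol V^\top\|_F^2.$$
Thus $\mathbb E\mathcal Y=\|\mathbb E\boldsymbol V\boldsymbol V^\top\|_F^2$, which (2) evaluates. This cancellation is the reason for our choice of matrix norm.

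For (c), evenness reduces the claim to the term of $\kappa_n$ that involves $y=\xi-\xi'$. Peetre's inequality gives
$$\langle\xi\rangle^\beta\langle\xi'\rangle^\beta\lesssim\langle y\rangle^{2|\beta|}\langle\xi-y/2\rangle^{2\beta}.$$
For fixed $y$, apply Hölder's inequality in $(n,\xi)$. Then integrate the Gaussian factor in $y$. $\square$

**Lemma A.4.** *Let $1\le q<2$, $\rho>0$ and $\Phi_\rho(y)=\min(|y|^2,\rho^{2-q}|y|^q)$. For $y,e$ in a real Hilbert space, put $z=10|e|^2\mathbf 1_{|e|>\rho/8}$. Then*
$$\tfrac12\Phi_\rho(y)-z\le\Phi_\rho(y+e)-|e|^2-2\langle y,e\rangle\mathbf 1_{|y|\le\rho/2}\le2\Phi_\rho(y)+z.$$

*Proof.* By scaling, take $\rho=1$ and write $\Phi=\Phi_1$.

If $|e|\le1/8$ and $|y|\le1/2$, the middle expression equals $\Phi(y)$.

If $|e|\le1/8$ and $|y|>1/2$, then $\Phi(y+e)/\Phi(y)\in[9/16,25/16]$ and $|e|^2\le\Phi(y)/16$.

If $|e|>1/8$, the linear term is at most $8|e|^2$ in modulus. Also $\sqrt\Phi$ is subadditive, being an increasing concave function of the norm. Hence $\frac12\Phi(y)-|e|^2\le\Phi(y+e)\le2\Phi(y)+2|e|^2$. $\square$

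**Lemma A.5.** *Fix an integer $r\ge2$. For $0<u\le1/2$, there are symmetric laws $\pi_0,\pi_1$ on $[-1,1]$ with the same first $r$ moments, such that*
$$\pi_0(\eta\ne0)\le u,\qquad \mathbb E_{\pi_1}|\eta|\ge c_r\sqrt u.$$
*In particular, $\mathbb E\eta^4\le\mathbb E\eta^2\le u$ under both.*

*Proof.* Take
$$\pi_1=\frac{1-u}2\big(\delta_{c\sqrt u}+\delta_{-c\sqrt u}\big)+\frac u2\,dx,\qquad \pi_0=(1-u)\delta_0+u\Big(\frac12+v(x)\Big)dx.$$
Here $v$ is the polynomial of degree at most $r$ whose moment of order $i$ on $[-1,1]$ is $(1-u)c^iu^{i/2-1}$ for even $i\in[2,r]$, and zero for the other $i\in[0,r]$. It is even. Its prescribed moments are at most $c^2$, so $|v|\le1/2$ when $c=c(r)$ is small. $\square$

**Lemma A.6.** *In the setting of Section 4, the following hold for large $N$.*

*(a) $\|B_N^0\|_q+\mathbb E_{\pi_0}\|B_N^1\|_q\lesssim A^{-1}L^{1/2}(\log L)^k$.*

*(b) Under $\pi_1$, $\|B_N^1\|_1\ge cA^{-q/2}L^{1/2-\epsilon}$ with probability at least $c>0$.*

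*(c) Given $\eta$, draw $d_j$ centered normal variables of variance $1\pm\tanh\theta_j$ for each $j$ and each sign, all independently. The laws of this array under $\pi_0$ and $\pi_1$ are at total variation distance $O(1/L)$.*

*Proof.* Let $\Psi_i=\sum_jO_{ji}Q_j$. These functions are orthonormal, and we claim that
$$\|\Psi_i\|_1\lesssim L^{-1/2}(\log L)^k.\tag{7}$$
In case (i), $L^{1/2}\Psi_i$ is a bounded combination of four shifted, modulated Dirichlet kernels, which gives (7).

In case (ii), Szegő (1975, Theorem 8.21.13) gives, for $n\asymp N$ and $1/N\le y\le\pi-1/N$,
$$P_n(\cos y)=C_d\,\varrho(\cos y)\Big\{\cos\Big(\big(n+\tfrac{d-1}2\big)y-\tfrac{(d-1)\pi}4\Big)+O\Big(\frac1{N\sin y}\Big)\Big\}.$$
On this interval, $N^{1/2}|\Psi_i|/\varrho$ is therefore bounded by a multiple of two shifted Dirichlet kernels in modulus, plus $O(1/\sin y)$. On the two remaining intervals it is $O(N)$, by (1). Since $\varrho\,d\lambda\lesssim dy$, the claim follows.

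Put $\Xi=\sum_i\eta_i\Psi_i$. We have $|\tanh\theta-\theta|\le\theta^2$ and $\mathbb E(O\eta)_j^4\lesssim u^2+u/L\lesssim u^2$. Thus, under either law,
$$\mathbb E\|B_N^1-L^{-\epsilon}\Xi\|_2^2\le\sum_jd_j\,\mathbb E\theta_j^4\lesssim L^{1-4\epsilon}u^2.\tag{8}$$

(a) For $B_N^0$, interpolate between $L^1$ and $L^\infty$. These norms are $O((\log L)^k)$ and $O(L)$ in case (i), and $O(1)$ and $O(N^d)$ in case (ii).

For independent centered variables and $1\le q\le2$, one has $\mathbb E|\sum X_i|^q\le2\sum\mathbb E|X_i|^q$ (von Bahr and Esseen, 1965). Also $\|\Psi_i\|_q^q\le\|\Psi_i\|_1^{2-q}$, by Hölder's inequality. Hence (7) gives
$$\mathbb E_{\pi_0}\|\Xi\|_q^q\lesssim uL^{q/2}(\log L)^k.$$
Combine this with (8) and $u\le u^{1/q}=A^{-1}$.

(b) We have $\|Q_j\|_1\gtrsim1$. In case (ii), this follows from $\|P_n\|_2=1$ and $|P_n|\lesssim\varrho\in L^2$. Condition on the signs of the $\eta_i$ and apply the inequalities of Jensen, Khintchine and Minkowski. Since $\sum\Psi_i^2=\sum Q_j^2$,
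$$\mathbb E_{\pi_1}\|\Xi\|_1\gtrsim\sqrt u\int\Big(\sum_jQ_j^2\Big)^{1/2}\ge\sqrt u\Big(\sum_j\|Q_j\|_1^2\Big)^{1/2}\gtrsim\sqrt{uL}.$$
On the other hand, $\mathbb E\|\Xi\|_1^2\le uL$. By the Paley–Zygmund inequality, $\|\Xi\|_1\gtrsim\sqrt{uL}$ with probability bounded below. The remainder in (8) is $o(L^{-\epsilon}\sqrt{uL})$ in probability.

(c) We change the law of one $\eta_i$ at a time, conditioning on the others. Put $z=L^{-\epsilon}\eta_i$, and let $\Lambda(z)$ be the likelihood ratio of the array relative to $z=0$.

The functions $\log(1\pm\tanh y)$ are analytic on $|\operatorname{Im}y|<\pi/4$, with derivatives bounded by 2. For complex $|z|\le1/8$, each log-variance therefore changes by a number $x$ with
$$|x|\le2|z||O_{ji}|/\sqrt{d_j}\le1/4.$$
The corresponding factor of $\Lambda(z)$ is $\exp\{-x/2+(1-e^{-x})Y^2/2\}$, where $Y$ is standard normal under $z=0$. Its mean square modulus is
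$$e^{-\operatorname{Re}x}\,(2\operatorname{Re}e^{-x}-1)^{-1/2}=1+O(|x|^2).$$
The sum of $|x|^2$ over the array is at most $8|z|^2$. By independence, $\mathbb E|\Lambda(z)|^2\le C$.

By Cauchy's formula, the $l$th Taylor coefficient of $\Lambda$ has $L^1$ norm at most $C8^l$. The first $r=\lceil2/\epsilon\rceil$ moments of $\pi_0$ and $\pi_1$ agree. One replacement thus costs at most
$$C\sum_{l>r}(8L^{-\epsilon})^l\lesssim L^{-2}$$
in total variation, and there are $L$ replacements. $\square$

### A.2 Proofs of the Main Statements

*Proof of Proposition 3.1.* Theorem 3.3 of Porcu et al. (2024), with its sum over Hermite indices written as a Gaussian Sobolev norm, states that
$$\boldsymbol K\in W^{\zeta,m}_{d,k}\iff\sum_n(n+1)^{d-1+2\zeta}\|\boldsymbol C_n\|_{H^m(\nu)}^2<\infty.$$
Leibniz's rule gives
$$\|w_1\boldsymbol C_n\|_{H^m(\mathbb R^k)}\lesssim\|\boldsymbol C_n\|_{H^m(\nu)}\lesssim\|w_4\boldsymbol C_n\|_{H^m(\mathbb R^k)}.$$
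By Plancherel's theorem and Lemma A.1, membership is therefore equivalent to
$$[\boldsymbol f]_{2;\,\zeta+(d-1)/2,\,m}<\infty,\tag{9}$$
for any window parameter. For all real orders, Plancherel's theorem shows that (9) also characterizes $W_2^{\zeta,m}$. $\square$

*Proof of Theorem 3.2.* Condition (3) is (9) with $\boldsymbol I$ in place of $\boldsymbol f$. By Lemmas A.1 and A.2, it decides $W_2^{\zeta,m}$, whichever window is used.

Let $q>2$. Multiplication by the Schwartz function $w_2/w_q$ maps the Bessel potential space $H^{m,q}(\mathbb R^k)$ into $H^{m,2}(\mathbb R^k)$. For integer $m$ this follows from Leibniz's rule and Hölder's inequality, and interpolation gives the other orders. Since $\lambda$ is finite, $W_q^{\zeta,m}\subset W_2^{\zeta,m}$.

It remains to show that (9) implies $J^{\zeta,m}\mathcal S(\boldsymbol I-\boldsymbol f)\in L^q$ almost surely. Let $\boldsymbol E_i$ be this function with frequencies truncated to $n,\|\xi\|\le i$. Independence, the bound $P_n^2\le D_n$ and Lemma A.3 show that $\mathbb E|\boldsymbol E_i(s,h)|^2$ is bounded uniformly in $i,s,h$. By Plancherel's theorem, $\mathbb E\|\boldsymbol E_i\|_2^2$ is bounded too.

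All moments of a quadratic Gaussian form are comparable, so
$$\mathbb E\|\boldsymbol E_i\|_q^q\lesssim\int(\mathbb E|\boldsymbol E_i|^2)^{q/2}\le C.$$
The truncations converge in $L^2$ almost surely, by (3) and (9). Fatou's lemma finishes the proof. $\square$

*Proof of Theorem 3.3.* Consider a series $F=\sum F_N$ whose terms have the frequency supports used in (4). We use two standard implications:

- If $\|F_N\|_q=O(N^{-\mu-\epsilon/2})$, then $F\in W_q^{\zeta,m}\cap W_q^{\zeta',m'}$.
- If $F\in W_q^{\zeta',m'}$, then $\|F_N\|_q=O(N^{-\mu'})$.

In case (ii), $w_qF$ is a tensor product, and both follow from the spherical multiplier bound behind (6). In case (i), $m'>0$. Both then follow from (6) and the fact that, for periodic $F$ and $\alpha>0$,
$$w_qF\in B^\alpha_{q,\infty}(\mathbb R^k)\iff F\in B^\alpha_{q,\infty}(\mathbb T^k).$$
This fact follows from the finite-difference description of Besov spaces and their stability under smooth cutoffs (Triebel, 1983). For large $N_0$, a smooth multiplier isolates each $F_N$.

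By Lemma A.6(a),
$$\sum_NN^{\mu+\epsilon/2}c_N\big(\|B_N^0\|_q+\mathbb E_{\pi_0}\|B_N^1\|_q\big)<\infty.$$
Hence $K_0$ lies in both spaces, and under $\pi_0$ so does $K_1$, almost surely.

Under $\pi_1$, Lemma A.6(b) and the second Borel–Cantelli lemma show that almost surely, for infinitely many $N$,
$$c_N\|B_N^1\|_q\gtrsim N^{-\mu-\epsilon}L^{-\epsilon}A^\vartheta\gtrsim N^{-\mu+\delta-(k+1)\epsilon}.$$
Choose $\epsilon$ so that $(k+1)\epsilon<\mu'-\mu+\delta$. Then $K_1\notin W_q^{\zeta',m'}$, and the same holds for the kernels (5).

Finally, let $Z_\pm$ be conditionally independent fields with covariances $K_0\pm K_1$. The kernels (5) are those of $Z_+$ and of $(Z_++Z_-,\,Z_+-Z_-)/\sqrt2$. Expand $Z_\pm$ in sines and cosines, or in spherical harmonics. After division by $\sqrt{c_N}$, the coefficients at scale $N$ consist of the array in Lemma A.6(c) and of independent variables whose laws do not involve $\eta$.

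The path is the same measurable function of these coefficients under both priors. The total variation distance between the two mixtures is thus at most $\sum_NC/L$, which is below $\gamma$ for large $N_0$. $\square$

*Proof of Theorem 3.4.* Fix a small $\epsilon>0$. For dyadic $N,M$, write $\boldsymbol G=\boldsymbol G_{N,M}$ and
$$R=NM,\quad T=N^{-\zeta}M^{-m},\quad A=N^aM^b,\quad U=T^2A^{2-q},\quad \tau=TAR^{2\epsilon}.$$
Constants may now depend on $\boldsymbol K$. The test does not.

**Step 1: a preliminary test.** Suppose $\boldsymbol K\in W_q^{\zeta,m}$, so that $\|\boldsymbol G\|_q\lesssim T$. Interpolation between $|\mathcal G_n|\le1$ and Plancherel's theorem gives the Hausdorff–Young bound
$$\|\phi f\|_{q'}\lesssim N^{-(d-1)/q'}T.$$
The support of $\phi$ has measure $O(NM^k)$, so Hölder's inequality gives $\|\phi f\|_2\lesssim TA$.

Summing over the blocks shows that $[\boldsymbol f]_{q';\zeta-\epsilon,m-\epsilon}$ is finite, as is the first quantity in
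$$[\boldsymbol f]_{2;\,\zeta-a-\epsilon,\,m-b-\epsilon}<\infty,\qquad [\boldsymbol f]_{4;\,\zeta-\vartheta a-\epsilon,\,m-\vartheta b-\epsilon}<\infty.\tag{10}$$
Lemma A.1 allows $q'$ to be raised to $2q'$. The second bound in (10) then follows from Hölder's inequality, because
$$\frac14=\frac\vartheta2+\frac{1-\vartheta}{2q'}.$$

Let $\mathcal B_1$ be the event that (10) holds for $\boldsymbol I$. By Lemma A.2, it has probability one if (10) holds and zero otherwise. From now on we assume only (10).

**Step 2: the noise.** Put $\widehat{\boldsymbol G}=\mathcal S(\phi\boldsymbol I)$ and
$$\boldsymbol E=\widehat{\boldsymbol G}-\boldsymbol G=\sum_nP_n(s)\int\phi_n\boldsymbol e_n\,e^{\mathrm i\xi\cdot h}d\xi,\qquad \boldsymbol e_n=D_n^{-1/2}\sum_\ell\boldsymbol X_{n,\ell}.$$
Both $\boldsymbol G$ and $\boldsymbol E$ are real. Let $\Gamma_n$ be the covariance operator of $\phi_n\boldsymbol X_{n,\ell}$, viewed in the real Hilbert space of Hermitian-valued $L^2$ functions. Lemma A.3, (1) and (10) give
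$$\mathbb E|\boldsymbol E(s,h)|^2\lesssim\varrho(s)^2\tau^2R^{-2\epsilon},\qquad \mathbb E\|\boldsymbol E\|_2^2\lesssim\tau^2,\qquad \Big(\sum_n\|\Gamma_n\|_{HS}^2\Big)^{1/2}\lesssim UR^{2\epsilon}.\tag{11}$$
Comparability of moments yields, for every $r$,
$$\mathbb E\int|\boldsymbol E|^2\mathbf 1_{|\boldsymbol E|>\tau\varrho/8}\lesssim R^{-2r\epsilon}\tau^2.\tag{12}$$
This is $O(U)$ when $r$ is large.

**Step 3: estimating the energy of the noise.** Let $\chi=\varrho^{q-2}\le1$ and $\chi_{nn'}=\int\chi P_nP_{n'}\,d\lambda$. Bessel's inequality gives $\sum_{n'}\chi_{nn'}^2\le1$. Define the observable quantities
$$v_0=\|\boldsymbol V_{0,1}\|^4,\qquad v_n=\frac1{D_n-1}\sum_\ell|\boldsymbol V_{n,\ell}\boldsymbol V_{n,\ell}^*-\boldsymbol I_n|^2\quad(n\ge1),$$
$$\widehat v=(2\pi)^k\sum_n\chi_{nn}\int\phi_n^2v_n\,d\xi.$$
We claim that $\mathcal Q=\int\chi|\boldsymbol E|^2-\widehat v$ satisfies
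$$\mathbb E|\mathcal Q|\lesssim UR^{2\epsilon}.\tag{13}$$

For $n\ge1$,
$$|\boldsymbol e_n|^2-v_n=\frac1{D_n-1}\sum_{\ell\ne\ell'}\langle\boldsymbol X_{n,\ell},\boldsymbol X_{n,\ell'}\rangle.$$
By Plancherel's theorem, $(2\pi)^{-k}\mathcal Q$ is therefore the sum of $\chi_{00}\int\phi_0^2\mathcal Y$ and of terms
$$\langle\phi_n\boldsymbol X_{n,\ell},\phi_{n'}\boldsymbol X_{n',\ell'}\rangle_{L^2},\qquad (n,\ell)\ne(n',\ell'),$$
with coefficients at most $2|\chi_{nn'}|(D_nD_{n'})^{-1/2}$ in modulus.

These terms are centered, and they are uncorrelated for distinct unordered pairs. Each has variance $\operatorname{tr}(\Gamma_n\Gamma_{n'})$. Their sum thus has variance
$$\lesssim\sum_{n,n'}\chi_{nn'}^2\|\Gamma_n\|_{HS}\|\Gamma_{n'}\|_{HS}\le\sum_n\|\Gamma_n\|_{HS}^2.$$
The term containing $\mathcal Y$ occurs only when $N=1$. By Lemma A.3(b,c), its mean is $O(e^{-cM^2})=O(U)$ and its standard deviation is $O(UR^{2\epsilon})$. This proves (13).

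**Step 4: the main test.** Define
$$H=\int\chi\,\Phi_{\tau\varrho}(\boldsymbol G)=\int\min\big(\varrho^{q-2}|\boldsymbol G|^2,\ \tau^{2-q}|\boldsymbol G|^q\big),\qquad \widehat H=\int\chi\,\Phi_{\tau\varrho}(\widehat{\boldsymbol G})-\widehat v.$$
Let $\mathcal L=\int\chi\langle\boldsymbol G,\boldsymbol E\rangle\mathbf 1_{|\boldsymbol G|\le\tau\varrho/2}$. By (11),
$$\mathbb E\mathcal L^2\lesssim H\max_n\|\Gamma_n\|_{HS}\lesssim HUR^{2\epsilon}.$$
If $H>0$, then $2|\mathcal L|\le H/4+4\mathcal L^2/H$. If $H=0$, then $\mathcal L=0$. Integrating Lemma A.4 against $\chi$ and using (12) and (13), we obtain
$$H/4-\mathcal R\le\widehat H\le3H+\mathcal R,\qquad \mathcal R\ge0,\quad \mathbb E\mathcal R\lesssim UR^{2\epsilon}.$$

Since $\sum_{N,M}R^{-2\epsilon}<\infty$, we have $\mathcal R=O(UR^{4\epsilon})$ almost surely. Consequently the Borel set
$$\mathcal B_2=\Big\{\sup_{N,M}\widehat H/(UR^{4\epsilon})<\infty\Big\}$$
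has probability one if $H=O(UR^{4\epsilon})$, and probability zero otherwise. Our test is $\mathcal B=\mathcal B_1\cap\mathcal B_2$.

**Step 5: correctness.** If $\boldsymbol K\in W_q^{\zeta,m}$, then (10) holds and
$$H\le\tau^{2-q}\|\boldsymbol G\|_q^q\lesssim UR^{2\epsilon}.$$
Hence $\mathbb P_{\boldsymbol K}(\mathcal B)=1$.

Conversely, suppose $\mathbb P_{\boldsymbol K}(\mathcal B)>0$. Then (10) holds and $H\lesssim UR^{4\epsilon}$. We bound $\int|\boldsymbol G|^q$ on three regions.

- Where $|\boldsymbol G|>\tau\varrho$, the integral is at most $\tau^{q-2}H\lesssim T^qR^{4\epsilon}$.
- Where $|\boldsymbol G|\le\tau\varrho$ and $\|h\|\le R^\epsilon$, Hölder's inequality bounds it by $CH^{q/2}\big(R^{k\epsilon}\int\varrho^q\,d\lambda\big)^\vartheta$.
- Where $\|h\|>R^\epsilon$, it is $O(T^q)$. Indeed, $\boldsymbol G$ is obtained from $w_q\boldsymbol K=O(w_q)$ by smooth dyadic multipliers. Thus $|\boldsymbol G|\le C_r\langle h\rangle^{-r}$ for every $r$, uniformly in $N,M$.

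Altogether,
$$\|\boldsymbol G\|_q\lesssim TA^\vartheta R^{(k+4)\epsilon}=N^{-\zeta+\delta_{\mathbb S}+(k+4)\epsilon}\,M^{-m+\delta_{\mathbb R}+(k+4)\epsilon}.$$
Choose $(k+4)\epsilon<\min(\zeta-\delta_{\mathbb S}-\zeta',\ m-\delta_{\mathbb R}-m')$. Then (6) gives $\boldsymbol K\in W_q^{\zeta',m'}$. $\square$
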